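# The price of strategy-proofness in multi-commodity routing with private capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the route allocation problem of Liu, Liu and Tang. Each of $n$ users in a directed network downloads a file and relays the traffic of others. A user's capacity is private, she may under-report it, and there is no money. We ask how much total throughput must be given up to make full disclosure a dominant strategy.

The worst-case loss is a factor of $(\log n)^{\Theta(1)}$. On every network, we give a deterministic, individually rational and strategy-proof mechanism with approximation ratio $O(\log^2 n)$. Its running time is exponential in the size of the largest strongly connected component. On acyclic networks it runs in polynomial time and has ratio $O(\log n)$. Conversely, on some acyclic networks every strategy-proof mechanism has ratio $\Omega(\sqrt{\log n/\log\log n})$. If users are confined to prescribed sets of routes, which may be exponentially large, the loss can be $\Omega(n^{1/4})$.

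## 1. Introduction

Algorithmic mechanism design [18] compares what an algorithm can achieve with what remains achievable when its input is held by selfish agents. Without payments the two often differ, and the gap is measured by an approximation ratio [20].

Liu, Liu and Tang [17] considered agents whose private information is the amount of resource they bring. Their main example is a network whose users supply the relay capacity. They showed that two objectives, max-min and serial optimality, can be implemented with no loss. They did not consider the classical objective of multi-commodity flow, the total throughput, and both of their mechanisms can miss it by a factor of $\Omega(n)$. This suggests a question:

*When the users of a network own its capacity and can withhold it, what fraction of the maximum throughput can a truthful mechanism deliver?*

The difficulty comes from the two roles of a user's capacity: it carries her own download, and it carries the downloads of her competitors. By withholding capacity she may shut those competitors out of a bottleneck elsewhere.

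### Main results

1. **A polylogarithmic mechanism.** Let $h$ be the size of the largest strongly connected component. There is a deterministic, individually rational and strategy-proof mechanism with ratio $O(\log n+\log^2 h)$ (Theorems 1 and 2). It runs in time $2^h$ times a polynomial. No group of users can all gain by under-reporting together.

2. **Lower bounds.** These hold regardless of running time, and without requiring individual rationality.

   - On some acyclic networks, every strategy-proof mechanism has ratio $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 4).
   - If each user may use only a prescribed, possibly exponential, set of routes, the ratio can be $\Omega(n^{1/4})$ (Theorem 3). Such environments are still convex and resource monotone, so those two properties alone cannot yield our upper bound.

### Related work

The closest work is [17], whose model we use. Giving each user $1/n$ of the flow she could receive if served alone is strategy-proof and has ratio $n$. We know of no earlier sublinear ratio in this model, and of no earlier lower bound.

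Manipulation of endowments in exchange economies was studied by Postlewaite [19]. Cheng et al. [6] show that a peer cannot gain by misreporting her resource under proportional sharing, where peers trade with their neighbors. Huang et al. [14] study under-reported edge capacities in a max-flow game, where the flow value is divided as a transferable payoff. Dughmi and Ghosh [11] and Cembrano et al. [5] approximate welfare without money when agents can hide edges or items. There an agent hides only her own options, whereas here she can also destroy the options of others.

Our mechanism combines known techniques. Its exponential prices come from online routing [2, 3]. Its ascending clock is the greedy set cover algorithm with the dual-fitting analysis of Chvátal [8], which Devanur, Mihail and Vazirani [10] used for strategy-proof cost sharing. Lemma 4 is a flow-cut theorem in the spirit of [15, 16], and we prove it with the random partition of Calinescu, Karloff and Rabani [4]. Running the clock on ordinary multicuts would incur the directed flow-cut gap, which is polynomial [7]. We avoid this by using cuts inside strongly connected components and prices between them.

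The lower bounds exploit a constraint familiar from impartial selection [1]: a mechanism has only limited freedom to select an agent because of her own report. Theorem 3 adapts the Hamming code strategy for the hat puzzle [12]. Theorem 4 rules out detours by using strictly convex sets of directions, an idea from [9, 13].

## 2. The route allocation problem

There is a set $V$ of $n\ge2$ users and a directed graph $G$ on $V$. Arcs point in the direction that data travels. User $j$ wants a file of size $c_j$ from server $d_j$. The link from server $k$ to user $i$ has bandwidth $b_{i,k}\ge 0$. All of this is public. The capacity $v_i\ge0$ of user $i$ is private.

We represent each link with $b_{i,k}>0$ by a *link node* of capacity $b_{i,k}$, whose only arc goes to $i$. We write $v(u)$ for the capacity of any node $u$, and $v(Y)$ for the total capacity of a set $Y$.

**Definition 1.** A *route* of user $j$ is a simple path from a link node of server $d_j$ to $j$. An *assignment* puts a nonnegative flow on each route. It is *feasible* if the flow through every node, endpoints included, is at most that node's capacity. The *rate* $x_j$ is the total flow on the routes of $j$. The *throughput* is $\sum_j x_j$, and $\mathrm{OPT}(v)$ is its maximum over feasible assignments.

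A mechanism maps each reported profile $v$ to a feasible assignment, with rates $x(v)$. It has *ratio* $\rho$ if $\sum_jx_j(v)\ge \mathrm{OPT}(v)/\rho$ for all $v$. As in [17], users cannot over-report, and the utility of $j$ is $-c_j/x_j$. All that matters here is that utility increases with rate.

**Definition 2.** A mechanism is *strategy-proof* (SP) if $x_i(v)$ is nondecreasing in $v_i$ for every $i$. It is *weakly group strategy-proof* if, whenever $v'\le v$ and $v'\ne v$, some $i$ with $v'_i<v_i$ has $x_i(v')\le x_i(v)$.

The second property implies the first. The group notion of [17] is stronger still: it requires every rate to be nondecreasing in every report. That notion forces a ratio of $n-1$. To see this, place $n-1$ users behind one relay of capacity 1, and consider the profiles in which all but one of them report zero.

**Definition 3.** A mechanism is *individually rational* (IR) if $x_i(v)\ge\min\{v_i,b_{i,d_i}\}$ for all $i$ and $v$.

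The following example shows that the mechanisms of [17] have ratio $\Omega(n)$. Take users $u_1,\dots,u_m,u'_1,\dots,u'_m,w$ with distinct servers and equal file sizes. The arcs are $u'_k\to u_k$ and $u_1\to\dots\to u_m\to w$. Every user has a direct link of bandwidth $1/n$ to her own server. In addition, the server of $u_k$ has a unit link to $u'_k$, and the server of $w$ has a unit link to $u_1$. User $w$ has capacity 2 and the others have capacity $1+1/n$.

Here $\mathrm{OPT}\ge m=(n-1)/2$. The max-min mechanism gives everyone rate $1/n$. The serial mechanism, ordered by contribution, serves $w$ first and has throughput 2.

## 3. Throughput

Let $h$ be the size of the largest strongly connected component of $G$, and put
$$H=2+2\ln h,\qquad \Gamma=1+\log_2n+4H(1+\log_2h).$$

**Theorem 1.** *Every network has a deterministic, weakly group strategy-proof mechanism with ratio $4\Gamma=O(\log n+\log^2h)$. On rational inputs it runs in time $2^h$ times a polynomial in the input length.*

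The mechanism grants flow gradually and never takes it back. A user's report has no influence on the process until the moment she stops receiving flow. At the end all flows are divided by $\Gamma$, which does not depend on the reports.

### 3.1 The mechanism

Each node is *open*, *settled* or *deleted*. Initially the link nodes are settled, the users who report zero are deleted, and the other users are open. A settled node $u$ carries a *charge* $a(u)$, initially zero, and has *price*
$$y(u)=\frac{2^{\lfloor a(u)/v(u)\rfloor}-1}{n}.$$
All other nodes have price zero. The price of a path is the sum of the prices of its nodes.

Let $C$ be a strongly connected set of open users, and let $(p,j)\in C\times C$. This pair stands for flow of user $j$ that enters $C$ at $p$.

- An *approach* for $(p,j)$ is a simple path of settled nodes that starts at a link node of $d_j$ and ends at a node with an arc to $p$.
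- A set $Y\subseteq C$ *spares* $(p,j)$ if, in $G[C\setminus Y]$, node $j$ is reachable from $p$ and lies in a strongly connected component with more than $|C|/2$ nodes. Otherwise $Y$ *kills* the pair.
- A set $Y\subseteq C$ is a *separator* if $G[C\setminus Y]$ has no strongly connected component with more than $|C|/2$ nodes.

The empty set kills no pair, and a separator kills every pair. A set containing $j$ kills every pair $(p,j)$. If $Y$ kills a pair, then so does every superset of $Y$. All ties below are broken by fixed orders that do not depend on the reports.

**Mechanism 1.** While some user is open:

1. Select a strongly connected component $C$ of the graph induced by the open users, such that no arc enters $C$ from another open user. Set $t=0$, $X=\emptyset$, and $z_e=0$ for all $e\in C\times C$.
2. Call a pair *alive* if $X$ spares it and it has an approach of price less than 1. If no pair is alive, settle all of $C$.
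3. Otherwise run a *phase* on $C$. Call $Y\subseteq C$ *affordable* if it kills $k\ge1$ alive pairs and $v(Y)\le kt$, or if it is a separator and $v(Y)\le\sum_ez_e$. While some pair is alive:
   - If some set is affordable, add the first such set to $X$ and delete its users.
   - Otherwise advance the clock $t$. Each alive pair $e$ raises $z_e$ at unit speed, and adds charge at unit speed to every node of its cheapest approach. Continue until a price changes or a set becomes affordable.

Finally, for every phase and every pair $e=(p,j)$, send $z_e$ units along the approaches that $e$ charged, and then from $p$ to $j$ inside that phase's set $C$, as in Lemma 4. Divide all flows by $\Gamma$.

Deletion is only bookkeeping: the flow of a phase may pass through users deleted in that phase. Within a phase a dead pair never revives, so every alive pair has $z_e=t$. We write $Z_C$ for the final value of $\sum_ez_e$ in the phase on $C$, and $Z$ for the sum of these values over all phases. The throughput is $Z/\Gamma$.

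### 3.2 Analysis

**Lemma 1.** *Every route of a settled user contains a deleted node or has price at least 1. Every user takes part in at most $1+\log_2h$ phases.*

*Proof.* By the choice of $C$ in step 1, no arc ever leads from an open node to a settled node. So while $C$ is selected, any route of $j\in C$ that avoids deleted nodes consists of an approach for some pair $(p,j)$, followed by a path from $p$ to $j$ in $C\setminus X$.

When $C$ is settled, $X$ is empty and no pair is alive. All these routes therefore have price at least 1. Prices never fall, which proves the first claim.

Now suppose that a phase on $C$ leaves a strongly connected component $C'\subseteq C\setminus X$ with more than $|C|/2$ nodes. Take a route of $j\in C'$ that avoids deleted nodes. Its pair $(p,j)$ is spared by $X$ but is not alive, so the route has price at least 1. When $C'$ is later selected, an alive pair would give such a route with price less than 1. Hence $C'$ is settled without a phase. It follows that a user's component at least halves between two of her phases. ∎

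**Lemma 2.** *Every settled node satisfies $a(u)\le(1+\log_2n)\,v(u)$. At termination, $\sum_uv(u)y(u)\le2Z$.*

*Proof.* The charge of $u$ rises only while $y(u)<1$, that is, while $\lfloor a(u)/v(u)\rfloor\le\log_2n$. This gives the first claim.

Let $y_s(u)$ be the price of $u$ at charge $s$. Summing a geometric series gives
$$v(u)y(u)\le\int_0^{a(u)}\frac{2^{\lfloor s/v(u)\rfloor}}{n}\,ds=\int_0^{a(u)}\Big(y_s(u)+\frac1n\Big)ds .$$
An approach that is being charged has price less than 1 and at most $n$ nodes. So the sum of these integrals over all $u$ grows at most twice as fast as $Z$. ∎

**Lemma 3.** *At the end of the phase on $C$:*

*(a) every separator $Y$ has $v(Y)\ge Z_C$;*

*(b) for every $Y\subseteq C$, the sum of $z_e$ over the pairs killed by $Y$ is at most $H\,v(Y)$;*

*(c) $v(X)\le2Z_C$.*

*Proof.* The clock runs only while no set is affordable, and $\sum_e z_e$ grows continuously. This gives (a).

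For (b), list the final values of the pairs killed by $Y$ as $z_1\ge z_2\ge\cdots$. Whenever the clock ran at a time $t<z_k$, at least $k$ of these pairs were alive, so $kt<v(Y)$. Hence $z_k\le v(Y)/k$. There are at most $h^2$ pairs, and $\sum_{k\le h^2}1/k\le H$.

For (c), consider a set deleted under the condition $v(Y)\le kt$. Its capacity is at most the total value of the $k$ pairs that die with it. Each pair dies once, so these sets have total capacity at most $Z_C$. At most one further set is deleted, namely a separator, and its capacity is at most $Z_C$. ∎

The next lemma turns these cut conditions into a flow.

**Lemma 4.** *The demands $z_{(p,j)}$ of a phase can be routed simultaneously from $p$ to $j$ in $G[C]$, with at most $4H\,v(u)$ units through each $u\in C$.*

*Proof.* Give the nodes of $C$ lengths $\lambda_u\ge0$, not all zero, and put $W=\sum_u\lambda_uv(u)$. Let $d(p,j)$ be the length of a shortest path in $G[C]$, counting both endpoints. By linear programming duality it suffices to show that
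$$\sum_{p,j}z_{(p,j)}\,d(p,j)\le4HW. \tag{1}$$
Both $W$ and $Z_C$ are positive, because open users have positive capacity. Put $\Delta=HW/Z_C$.

First we show that there is a node $r$ for which both $\{u:d(u,r)\le\Delta\}$ and $\{u:d(r,u)\le\Delta\}$ have at least $|C|/2$ nodes. Suppose not. For each $r$, choose $\delta_r$ to be $d(r,\cdot)$ or $d(\cdot,r)$ so that $\{u:\delta_r(u)\le\Delta\}$ has fewer than $|C|/2$ nodes.

Draw $\tau$ uniformly from $(0,\Delta)$, and independently draw a uniformly random order of $C$. Say that $r$ *touches* $u$ if $\delta_r(u)-\lambda_u<\tau$. Every node touches itself. The *center* of $u$ is the first node in the random order that touches $u$. Let $Y$ consist of the nodes $u$ whose center $r$ has $\delta_r(u)\ge\tau$.

Fix $u$, and sort the nodes $r$ by increasing $\delta_r(u)$. For the $k$-th of them to put $u$ in $Y$, the value $\tau$ must lie in an interval of length $\lambda_u$, and this node must precede the previous $k-1$ in the random order. Thus $\Pr[u\in Y]\le(1+\ln h)\lambda_u/\Delta$, and
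$$\mathbb E\,v(Y)\le(1+\ln h)W/\Delta<Z_C.$$

On the other hand, $Y$ is always a separator. Let $D$ be a strongly connected component of $G[C\setminus Y]$, and let $r$ be the earliest center of any node of $D$. Suppose $\delta_r=d(r,\cdot)$; the other case follows by reversing the arcs. Some $u\in D$ has center $r$, and so has $\delta_r(u)<\tau$. If $u\to w$ is an arc in $D$, then $r$ touches $w$. So $r$ is the center of $w$, and $\delta_r(w)<\tau$ because $w\notin Y$. By strong connectivity, $\delta_r<\Delta$ on all of $D$, and so $|D|<|C|/2$. This contradicts Lemma 3(a), so the node $r$ exists.

Next, for $\tau>\Delta$, let
$$Y_\tau=\{u:\ d(u,r)-\lambda_u<\tau\le d(u,r)\}.$$
We claim that $Y_\tau$ kills every pair $(p,j)$ with $d(p,r)\ge\tau$. If it spared the pair, the component of $j$ would have more than $|C|/2$ nodes, and so would contain a node $w$ with $d(w,r)\le\Delta$. Some path from $p$ to $w$ would then avoid $Y_\tau$. But the last node $u$ of that path with $d(u,r)\ge\tau$ belongs to $Y_\tau$, which proves the claim. By Lemma 3(b),
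$$\sum_{p,j}z_{(p,j)}\big(d(p,r)-\Delta\big)^+\le H\int_\Delta^\infty v(Y_\tau)\,d\tau\le HW .$$

The same bound holds with $d(r,j)$ in place of $d(p,r)$. For this, define $Y_\tau$ using $d(r,u)$. The component of $j$ contains a node $w$ with $d(r,w)\le\Delta$, and on a path from $w$ to $j$ we take the first node with $d(r,u)\ge\tau$.

Since $d(p,j)\le d(p,r)+d(r,j)$, the left side of (1) is at most $2\Delta Z_C+2HW=4HW$. ∎

*Proof of Theorem 1.* We begin with the running time. A phase ends by time $v(C)$, when $C$ itself would be affordable. By Lemmas 1 and 2 there are polynomially many phases, deletions and price changes. Between these events, the charges and the values $z_e$ are linear in $t$, with integer slopes at most $n^2$. Hence all numbers have polynomial bit length. The next event is found by shortest path computations and by listing the subsets of $C$. The routing in Lemma 4 is a linear program of polynomial size.

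Next we check feasibility. Before scaling, a node $u$ carries at most $(1+\log_2n)v(u)$ units on approaches. It also carries at most $4Hv(u)$ units in each of at most $1+\log_2h$ phases. The total is at most $\Gamma v(u)$.

For the ratio, give each deleted node weight 1 and each settled node its final price. At termination every user is settled or deleted, so by Lemma 1 every route has weight at least 1. Weak duality, Lemma 3(c) and Lemma 2 give
$$\mathrm{OPT}(v)\le v(\text{deleted users})+\sum_uv(u)y(u)\le4Z .$$

Finally we consider incentives. Let $v'\le v$, and let $T=\{i:v'_i<v_i\}$ be nonempty. A member of $T$ who reports zero receives nothing, so assume that none does. We claim that the runs on $v$ and $v'$ coincide until the run on $v'$ first settles or deletes a member of $T$.

Until that moment no member of $T$ is settled, so equal states give equal prices and equal sets of alive pairs. A set that is affordable under $v$ is affordable under $v'$, and the converse holds for sets disjoint from $T$. So when the clock runs under $v'$, it also runs under $v$. When the first affordable set under $v'$ is disjoint from $T$, it is also the first affordable set under $v$. This proves the claim.

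Let $i\in T$ be settled or deleted at that moment. She has been granted the same amount in both runs, and under $v'$ she is granted nothing more. Hence $x_i(v')\le x_i(v)$. ∎

## 4. Throughput subject to individual rationality

Individual rationality can be added without changing the bound. The benchmark remains the maximum over all feasible assignments, whether or not they are IR.

**Theorem 2.** *Every network has a deterministic, IR and weakly group strategy-proof mechanism with ratio $4\Gamma$ and the running time of Theorem 1.*

**Mechanism 2.**

1. Give each user $i$ the flow $r_i=\min\{v_i,b_{i,d_i}\}$ on her direct link.
2. Remove all direct links, and set $\hat v_i=v_i-r_i$.
3. Add the assignment of Mechanism 1 for the remaining network and the profile $\hat v$.

*Proof.* Feasibility and IR are immediate. Both $r_i$ and $\hat v_i$ are nondecreasing in $v_i$. If a group's under-reports leave $\hat v$ unchanged, then nobody gains. Otherwise, by Theorem 1, some user who lowered $\hat v_i$ gains nothing in step 3, and she also gains nothing in step 1.

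For the ratio, start from an optimal assignment. Remove all flow that uses the direct link of any user $i$; this is at most $r_i$ for each $i$. Then, for each $i$, remove at most $r_i$ further units so that the flow through $i$ is at most $\hat v_i$. What remains is feasible in the network of step 3. Writing $\hat x$ for the rates of step 3, we get
$$\mathrm{OPT}(v)\le2\sum_ir_i+4\Gamma\sum_i\hat x_i\le4\Gamma\sum_ix_i. \qquad ∎$$

Liu, Liu and Tang ask whether their max-min mechanism can be made less wasteful. For throughput, a small relaxation of the max-min value suffices. Assume that $v_i\ge b_{i,d_i}>0$ for all types and reports. Let $D^*(v)$ be the smallest maximum delay $\max_ic_i/x_i$ of a feasible IR assignment.

**Corollary 1.** *Under this assumption, for each $\varepsilon\in(0,1)$ there is an IR and SP mechanism with maximum delay at most $D^*(v)/(1-\varepsilon)$ and throughput ratio $4\Gamma/\varepsilon$.*

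*Proof.* The max-min mechanism of [17] has rates $\max\{b_{i,d_i},c_i/D^*(v)\}$. These are feasible, IR and nondecreasing in $v$. Take $1-\varepsilon$ times that assignment plus $\varepsilon$ times the assignment of Mechanism 2. ∎

## 5. Lower bounds

### 5.1 Setting

Both constructions have $K\ge2$ disjoint *teams* of $g$ users each. Every other user is a *helper*. A helper has capacity 1 and requests a server with no links, so her rate is zero. Each team has a helper who lies on every route of every member. A team's total rate is therefore at most 1.

We draw a random profile as follows. Independently in each team, one uniformly chosen member is *low* and has capacity 1. The other members are *high* and have capacity $K$.

**Lemma 5.** *Under any SP mechanism, the expected total rate of the low members is at most $K/g$.*

*Proof.* Fix a team and all capacities outside it. Let $\bar v$ be the profile in which the whole team is high. By SP, member $j$ receives at most $x_j(\bar v)$ when she is the low one. These $g$ numbers sum to at most 1. ∎

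We will build networks in which all low members can be served together, while the high members can be given very little. The proofs also apply to randomized mechanisms in which a user's expected rate is nondecreasing in her report, with throughput measured in expectation.

### 5.2 Restricted routes

In this subsection only, each user has a public set of permitted routes. Both the mechanism and $\mathrm{OPT}$ must use permitted routes.

**Theorem 3.** *For every prime $q$, there is a network with at most $3q^4$ users and prescribed route sets on which every SP mechanism has ratio at least $q/3$.*

*Proof.* There is a team for each point $t$ of the plane $\mathbb F_q^2$, with members $(t,j)$ for $j\in\mathbb F_q$. Thus $K=q^2$ and $g=q$. For each of the $q^2+q$ lines $\Lambda$ of the plane, fix a bijection $\pi_\Lambda:\Lambda\to\mathbb F_q$. For a map $f:\mathbb F_q^2\to\mathbb F_q$, put
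$$s_\Lambda(f)=\sum_{t\in\Lambda}f(t)\,\big(1,\pi_\Lambda(t)\big)\in\mathbb F_q^2 .$$
There is a helper $[\Lambda,s]$ for each line $\Lambda$ and each $s\in\mathbb F_q^2$. Each team also has its own helper, who has a unit link from that team's server. The graph is complete.

Member $(t,j)$ has one permitted route for each $f$ with $f(t)=j$. The route enters at the team's helper and ends at $(t,j)$. In between it visits, in a fixed order:

- every member $(t',j')$ with $t'\ne t$ and $j'\ne f(t')$;
- the helper $[\Lambda,\ s_\Lambda(f)+\mu(1,\pi_\Lambda(t))]$, for every line $\Lambda\ni t$ and every $\mu\in\mathbb F_q\setminus\{0\}$.

Let $(t,f^*(t))$ be the low member of team $t$. Send one unit to each low member along her route for $f^*$. These routes avoid the other low members. A helper $[\Lambda,s]$ is used at most once, because $s-s_\Lambda(f^*)=\mu(1,\pi_\Lambda(t))$ with $\mu\ne0$ determines $t$. Hence $\mathrm{OPT}=q^2$.

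Now mark the low members and the helpers $[\Lambda,s_\Lambda(f^*)]$. Their total capacity is $2q^2+q$. Consider a route of a high member of team $t$, given by some $f$ with $f(t)\ne f^*(t)$, and consider a line $\Lambda\ni t$. If $f$ and $f^*$ differ at another point $t'$ of $\Lambda$, the route visits the low member of $t'$. Otherwise it visits $[\Lambda,s_\Lambda(f^*)]$, with $\mu=f^*(t)-f(t)$.

The $q+1$ lines through $t$ thus give $q+1$ distinct marked nodes on the route. So the high members receive at most $(2q^2+q)/(q+1)\le2q$ in total. By Lemma 5, the expected throughput is at most $3q$. ∎

### 5.3 Acyclic networks

We return to the model of Section 2, in which every route is permitted.

**Theorem 4.** *For every integer $g\ge2$, there is an acyclic network with $\exp(O(g^2\log g))$ users on which every SP mechanism has ratio at least $g/15$. Hence the best possible ratio on acyclic networks with $n$ users is $\Omega(\sqrt{\log n/\log\log n})$.*

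Put
$$R=g^g,\qquad L=2gR,\qquad B=5L,\qquad N=B^{5g}.$$
Divide the *positions* $0,\dots,L-1$ into $2g$ consecutive *blocks* of length $R$. Position $s$, and the block containing it, has *label* $\lfloor s/R\rfloor\bmod g$. For $j\in\{0,\dots,g-1\}$, the *window* of $j$ is the set of positions $s$ with $(j+1)R\le s<(j+g)R$. It consists of one block of each label other than $j$.

A *cell* is a pair $(\ell,\omega)\in\{0,\dots,L-1\}^g\times\mathbb Z_N^2$. For each *level* $k\in\{1,\dots,g\}$, let
$$\sigma_k(\ell)=\sum_{i<k}\ell_iB^{g-i},\qquad \delta_k(\ell)=B^k\big(\sigma_k(\ell),\,\sigma_k(\ell)^2\big).$$
A *move* of level $k$ and size $\mu\in\mathbb Z$ adds $\mu$ to $\ell_k$ and adds $\mu\,\delta_k(\ell)$ to $\omega$. It does not change $\delta_k(\ell)$. The moves of level $k$ therefore partition the cells into *lines* of level $k$, each with $L$ cells. For such a line $\Lambda$, let $\Lambda(s)$ be its cell with $\ell_k=s$. Let $K$ be the total number of lines, so that there are $KL/g$ cells.

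The network is defined as follows.

- Each cell $P$ has a helper $e(P)$.
- Each line $\Lambda$ has a team $(\Lambda,0),\dots,(\Lambda,g-1)$, and helpers $w_0(\Lambda),\dots,w_L(\Lambda)$ called *wires*.
- Let $\Lambda$ have level $k$ and let $P=\Lambda(s)$. The *gate* $\gamma_k(P)$ is the member $(\Lambda,j)$ such that $j$ is the label of $s$. Put
$$U_k(P)=\{e(P),\gamma_1(P),\dots,\gamma_{k-1}(P)\}.$$
There are arcs $w_s(\Lambda)\to u\to w_{s+1}(\Lambda)$ for every $u\in U_k(P)$.
- Member $(\Lambda,j)$ has her own server, whose only link is a unit link to $w_{(j+1)R}(\Lambda)$. There is an arc $w_{(j+g)R}(\Lambda)\to(\Lambda,j)$.

There are at most $B^{11g}$ cells, and $O(g)$ users per cell. This gives the claimed size.

A member is meant to travel through her window along her own line. However, gates are shared among many lines, so a flow could try to leave its line and return later. The next lemma shows that it cannot.

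**Lemma 6.** *The network is acyclic. If $\Lambda$ has level $k$, then every route of $(\Lambda,j)$ contains distinct nodes $u_s\in U_k(\Lambda(s))$, one for each $s$ in the window of $j$.*

*Proof.* We give each user an *address* with $g$ coordinates. The address of $e(\ell,\omega)$ is $\ell$. A wire or member of a line of level $i$ has that line's coordinates above $i$, and zeros below $i$. Its $i$-th coordinate is $s-\frac12$ for the wire $w_s$, and $L$ for a member. Order addresses lexicographically, with coordinate $g$ most significant. Every arc strictly increases the address. So the network is acyclic, and a path contains at most $(2L+2)^g\le B^g$ users.

Take a route of $(\Lambda,j)$, and put $\alpha=(j+1)R$ and $\beta=(j+g)R$. The first and last users of the route have the same coordinates above $k$, and hence so do all its users. The route therefore contains no wire or member of level above $k$. In particular, it reaches $(\Lambda,j)$ from $w_\beta(\Lambda)$. Between $w_\alpha(\Lambda)$ and $w_\beta(\Lambda)$, it alternates between wires and other nodes.

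First we turn the route into a sequence of moves. Associate the cell $\Lambda'(s)$ with the wire $w_s(\Lambda')$. The wires $w_L$ have no outgoing arcs and do not occur. Let $w\to u\to w_{s+1}(\Lambda')$ be part of the route, where $\Lambda'$ has level $i'$. Let $P$ be the cell of $w$ and put $P'=\Lambda'(s)$, so that $u\in U_{i'}(P')$.

- If $u=e(P')$, then $P=P'$.
- Otherwise $u$ is a member of a line of some level $i<i'$, and both $P$ and $P'$ lie on that line. We pass from $P$ to $P'$ by a move of level $i$ with $|\mu|<L$, which we call a *jump*.

In both cases we then pass from $P'$ to $\Lambda'(s+1)$ by a move of level $i'$ and size 1, which we call a *step*. The resulting moves lead from $\Lambda(\alpha)$ to $\Lambda(\beta)$. All have level at most $k$, and each jump is immediately followed by a step of higher level.

Next we measure how far each move strays from $\Lambda$. Let $\ell^*$ be the $\ell$-part of $\Lambda(\alpha)$, and put $\theta=\sigma_k(\ell^*)$. The *defect* of a move of level $i$ made at $\ell$ is
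$$\varphi=(\sigma_i(\ell)-\theta)^2-(\sigma_i(\ell^*)-\theta)^2 .$$
Let $S$ be the sum of $\mu B^i\varphi$ over all moves. We claim that $S=0$.

The sizes of the moves of level $i$ add up to 0 for $i<k$, and to $\beta-\alpha$ for $i=k$. The total change in $\omega$ is $(\beta-\alpha)\delta_k(\ell^*)$. Hence
$$\sum_{\text{moves}}\mu B^i\sigma_i(\ell)^p\equiv(\beta-\alpha)B^k\theta^p\pmod N\qquad\text{for }p=0,1,2.$$
Expanding the square gives $\sum\mu B^i(\sigma_i(\ell)-\theta)^2\equiv0\pmod N$. Also, $\sum\mu B^i(\sigma_i(\ell^*)-\theta)^2$ vanishes level by level. So $N$ divides $S$. There are at most $B^g$ moves, and each has $|\mu|<B$ and $|\varphi|\le B^{2g}$. Thus $|S|<B^{4g+1}\le N$, and $S=0$.

Now consider a move of level $i$ made at $\ell$. If $\ell$ agrees with $\ell^*$ in all coordinates below $i$, its defect is zero. Otherwise call the move *stray*. Let $m<i$ be the first coordinate where $\ell$ and $\ell^*$ differ, and put $A=|\ell_m-\ell^*_m|B^{g-m}$. Since $\sum_{m'>m}(L-1)B^{g-m'}\le A/4$, we have
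$$\tfrac34A\le|\sigma_i(\ell)-\theta|\le\tfrac54A,\qquad|\sigma_i(\ell^*)-\theta|\le\tfrac14A .$$
Therefore $A^2/2\le\varphi\le2A^2$.

A stray step thus contributes a positive amount to $S$. A stray jump of level $i$ contributes at least $-2LB^iA^2$. The step after it is stray with the same $m$ and $A$, and contributes at least $B^{i+1}A^2/2=\frac52LB^iA^2$. Together the two contribute a positive amount. Since $S=0$, no move is stray.

It follows that every move of level $i$ uses the direction $\delta_i(\ell^*)$, so $\omega-\sum_i\ell_i\delta_i(\ell^*)$ never changes. A step of level $k$ is made at a cell whose $\ell$-part agrees with $\ell^*$ outside coordinate $k$. By this invariant, that cell lies on $\Lambda$. There are no jumps of level $k$, so such a step is made at $\Lambda(s)$ for each $s=\alpha,\dots,\beta-1$. Each of these steps uses its own node of the route, and that node lies in $U_k(\Lambda(s))$. ∎

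*Proof of Theorem 4.* By the proof of Lemma 6, a route of $(\Lambda,j)$ visits all wires of $\Lambda$ from $w_{(j+1)R}$ to $w_{(j+g)R}$. These include $w_{gR}(\Lambda)$, so Lemma 5 applies.

First we show that $\mathrm{OPT}\ge K$ in every profile that we draw. Send one unit to the low member of each line, along that line and through her window. Suppose the line has level $k$. At a cell $P$, use a high gate in $U_k(P)$ if there is one, and use $e(P)$ otherwise.

The window of $j$ has no position with label $j$, so $\gamma_k(P)$ is high. Hence this line uses $e(P)$ only if $k$ is the lowest level at which $P$ has a high gate. So each helper carries at most one unit. Each low member carries only her own unit, and each high member carries at most $K$ units. The assignment is feasible.

Next we bound the rates of the high members. Call a cell *blocked* if all $g$ of its gates are low. Mark the low members, and mark the helpers $e(P)$ of blocked cells. Marked nodes have capacity 1, and their expected number is
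$$K+\frac{KL}{g}\,g^{-g}=3K .$$

A line whose low member is $j$ has two blocks with label $j$. Call the line *good* if each of these blocks contains at least $g/2$ blocked cells. Distinct cells of the line lie on distinct lines of every other level. So, conditional on $j$, the number of blocked cells in such a block is binomial with parameters $R$ and $g^{1-g}$. Its mean is $g$ and its variance is at most $g$. By Chebyshev's inequality, a line fails to be good with probability at most $8/g$. The teams of such lines receive at most $8K/g$ in expectation.

On a good line, the window of any high member contains one of these two blocks. If $P$ is blocked, every node of $U_k(P)$ is marked. By Lemma 6, every route of that member therefore contains at least $g/2$ marked nodes. So the high members of good lines receive at most $(2/g)\cdot3K=6K/g$ in expectation.

By Lemma 5 the low members receive at most $K/g$ in expectation. The expected throughput is thus at most $15K/g$, and some profile has ratio at least $g/15$. For general $n$, take the largest $g$ whose network has at most $n$ users, and add isolated users. ∎

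## 6. Conclusion and further work

When users can withhold relay capacity, the worst-case throughput ratio of the best strategy-proof mechanism lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log^2n)$. Throughput therefore differs from the max-min and serial objectives, which can be implemented exactly. With prescribed route sets the loss can be polynomial.

Three questions remain. First, our bounds do not match, even on acyclic networks, where the upper bound is $O(\log n)$. Second, we do not know whether a polylogarithmic ratio is attainable in polynomial time on all networks. An approximate cut algorithm cannot simply be substituted into Mechanism 1, because our incentive argument needs the chosen cut to stay the same when a capacity outside it rises. Third, the corresponding loss for total delay and for proportional fairness is open.

## References

[1] N. Alon, F. Fischer, A. D. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. In *TARK*, 2011.

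[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

[3] N. Buchbinder and J. Naor. Improved bounds for online routing and packing via a primal-dual approach. In *FOCS*, 2006.

[4] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[5] J. Cembrano, M. Klimm, M. Knaack, and A. Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.

[6] Y. Cheng, X. Deng, Q. Qi, and X. Yan. Truthfulness of a proportional sharing mechanism in resource exchange. In *IJCAI*, 2016.

[7] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM*, 56(2), 2009.

[8] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 1979.

[9] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20(2), 2006.

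[10] N. R. Devanur, M. Mihail, and V. V. Vazirani. Strategyproof cost-sharing mechanisms for set cover and facility location games. In *ACM EC*, 2003.

[11] S. Dughmi and A. Ghosh. Truthful assignment without money. In *ACM EC*, 2010.

[12] T. Ebert, W. Merkle, and H. Vollmer. On the autoreducibility of random sequences. *SIAM Journal on Computing*, 32(6), 2003.

[13] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[14] S. Huang, W. Mei, X. Yang, and Z. Cao. Mechanism design in max-flows. arXiv:2502.08248, 2025.

[15] P. N. Klein, S. A. Plotkin, S. Rao, and É. Tardos. Approximation algorithms for Steiner and directed multicuts. *Journal of Algorithms*, 22(2), 1997.

[16] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[17] Q. Liu, Y. Liu, and P. Tang. Mechanism design for resource allocation with applications to centralized multi-commodity routing. arXiv:1503.06536, 2015.

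[18] N. Nisan and A. Ronen. Algorithmic mechanism design. In *STOC*, 1999.

[19] A. Postlewaite. Manipulation via endowments. *Review of Economic Studies*, 46(2), 1979.

[20] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *ACM EC*, 2009.
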